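\documentclass[conference,10pt]{IEEEtran}

\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\EX}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\pr}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\Aave}{\overline{A}^{\text{ave}}}
\newcommand{\Aopt}{\overline{A}^{\text{ave}\ast}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximation Schemes for Average Age with Bounded Channel Loss: Minor-Free Conflict Graphs, and Disk Graphs with a Guard Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) measures how old the newest update held by a receiver is. For networks with interference and unknown channel state, the standard scheduling policies guarantee an average age within a factor of $2$ or $4$ of the optimum. We obtain the factor $1+\eps$ in polynomial time, for any fixed $\eps>0$, on large families of conflict graphs. We assume that channel errors are independent across links and time, and that all success probabilities are at least a fixed $\gamma_0>0$. We give two policies. The bounded-feedback policy is $(1+\eps)$-optimal on conflict graphs that exclude a fixed minor, such as planar graphs, and on disk graphs in which each point lies in a bounded number of disks. Although degrees are unbounded, each link decides from common randomness and one bit per slot from a constant number of links. The gate-based policy applies to disk graphs with arbitrary radii and arbitrary density. Its age is at most $1+\eps$ times the optimum for the same network with all radii multiplied by $1+\delta$, for any fixed $\delta>0$. The constants in both results are very large. Unless P${}={}$NP, the optimal age has no approximation scheme on general conflict graphs of bounded degree.
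\end{abstract}

\section{Introduction}
\label{sec:intro}
A receiver that tracks a remote process cares about how old its latest update is. This quantity is called the age of information (AoI)~\cite{KYG}; see~\cite{survey} for a survey. In a wireless network, interference limits which links can send updates together, and transmissions can fail. A scheduler learns of each failure and may react to it. Minimizing average age is therefore a stochastic control problem whose state space is exponential in the number of links.

The problem is best understood when all links share one channel or one pool of channels. Constant-factor policies for an unreliable broadcast channel were given in~\cite{Kadota}, and Whittle's index policy was analyzed in a many-user limit in~\cite{Maatouk}. With reliable channels the problem is the data broadcast problem, for which Kenyon, Schabanel and Young gave a polynomial-time approximation scheme~\cite{KSY}.

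Much less is known under spatial reuse. Talak, Karaman and Modiano showed that the best stationary randomized policy is within a factor $2$ of the optimal average age~\cite{TKM}. That policy ignores all feedback. Talak, Kadota, Karaman and Modiano then studied policies that use it~\cite{TKKM}. They proved a factor $4$ for an age-based policy, and observed nearly optimal age in simulations. Recent guarantees for networks with several access points are again constant factors~\cite{RNT}. These analyses compare a policy with a lower bound that depends only on activation frequencies, and this bound need not be attainable. To our knowledge, no factor below $2$ has been published for planar or disk conflict graphs.

In this paper we ask whether the optimum of~\cite{TKKM} can be approached efficiently, and how much feedback that takes. Throughout, channel errors are independent and success probabilities are at least a fixed $\gamma_0>0$. Link weights are arbitrary.

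Our first policy is $(1+\eps)$-optimal on conflict graphs that exclude a fixed minor, and on disk graphs with a bounded number of disks through any point. Each link listens to a number of links that depends on neither the size nor the degrees of the network. Our second policy handles all disk graphs, so a large cell may cover any number of smaller ones, nested to any depth. It is $(1+\eps)$-optimal against a benchmark whose radii are larger by a fixed factor $1+\delta$. Both policies are computed in polynomial time. The constants are far too large for practical use, so the results concern what is achievable in principle.

For one-shot problems on such graphs, one deletes a few vertices and runs dynamic programming on a tree decomposition~\cite{Baker,EJS,Chan,DHK}. This is not enough here. Even on a star, the center may react to the ages of all the leaves. We show that it gains little from reacting to more than a few of them, and apply this recursively. For disk graphs we also show that the rarely served links, at all length scales, interact with the others through a family of regions with bounded overlap.

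Several tools come from earlier work. Serving neglected items in a small share of inserted slots, and separating frequent from rare items by a pigeonhole argument, follow~\cite{KSY}. The passage from bounded treewidth to bounded treedepth follows Dvo\v{r}\'ak and Sereni~\cite{DS}. Our martingale is of the kind used in information relaxations~\cite{BSS}. The margin is analogous to the shrinking model of~\cite{ACW}, and our use of multiplicative weights follows~\cite{PST}.

\section{System Model}
\label{sec:model}
We use the model of~\cite{TKKM}, with pairwise interference and independent channels. There is a set $E$ of $n$ links and a \emph{conflict graph} $G$ on $E$. In each slot, the activated links must form an independent set of $G$. Let $U_e(t)=1$ if link $e$ is activated in slot $t$, and $U_e(t)=0$ otherwise. The channel states $S_e(t)\in\{0,1\}$ are independent across links and slots, with known means $\gamma_e\ge\gamma_0$. The age starts at $A_e(0)=1$ and evolves as
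\begin{equation}
A_e(t+1)=1+A_e(t)-U_e(t)S_e(t)A_e(t).
\end{equation}
For a vector $g$ and a set $X$, we write $g(X)=\sum_{e\in X}g_e$.

The \emph{ply} of a family of plane regions is the largest number of them that contain a common point. We call the following graph classes \emph{sparse}:
\begin{enumerate}
\item the graphs that exclude a fixed graph as a minor;
\item for a fixed $p$, the subgraphs of intersection graphs of disks and axis-parallel squares of ply at most $p$, where the regions are part of the input.
\end{enumerate}
Both kinds allow unbounded degree. Both have bounded degeneracy, so greedy coloring uses a bounded number of colors.

\subsection{Scheduling Policies}
A policy $\pi$ chooses the activation set from past decisions, past and current ages, and independent randomness. It does not see the current channel state. Given weights $w_e>0$, let
\begin{equation}
\Aave_e(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EX{A_e(t)},
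\end{equation}
and $\Aave(\pi)=\sum_e w_e\Aave_e(\pi)$. The optimum $\Aopt(G)$ is the infimum over all such centralized policies.

Inputs are rational, and $|\mathcal I|$ denotes the input length. To \emph{compute a policy} means to output a description from which each slot's decision is obtained in polynomial time, using coins of rational bias.

We need a standard lower bound~\cite{Kadota,TKM}. Suppose that the expected fraction of the first $T$ slots in which $\pi$ activates $e$ tends to $f^\pi_e$ along some sequence $T\to\infty$. Then
\begin{equation}\label{eq:rate}
\Aave_e(\pi)\ge \frac{1}{2\gamma_e f_e^\pi}.
\end{equation}
Indeed, with $N$ deliveries the first $T$ ages sum to at least $T^2/(2N+2)$, and Jensen's inequality gives~\eqref{eq:rate}.

\subsection{Stationary Policies}
A stationary policy draws its activation sets independently from a fixed distribution. Let $\pi_0$ be one that activates each link $e$ with probability at least $g_e>0$, and put
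\begin{equation}
z_e=\frac{w_e}{\gamma_e g_e},\qquad Z=\sum_{e\in E}z_e .
\end{equation}
Its delivery gaps are geometric, so $\Aave(\pi_0)\le Z$.

We use $\pi_0$ to prevent very large ages. Fix a rational $\eps\in(0,1/10]$ and define the caps
\begin{equation}\label{eq:cap}
H_e=\left\lceil \frac{1}{\eps^2\gamma_e g_e}\right\rceil,
\quad\text{so that}\quad w_eH_e\le \frac{2z_e}{\eps^2}.
\end{equation}
Let $J(\pi)$ be defined as $\Aave(\pi)$ is, with $\min\{A_e(t),H_e\}$ in place of $A_e(t)$.

To \emph{mix} a policy $\pi$ with $\pi_0$, give each slot to $\pi_0$ independently with probability $\eps$. Run $\pi$ on the remaining slots as if they were consecutive, hiding from it the deliveries made by $\pi_0$.
\begin{framed}
\begin{lemma}\label{lem:mix}
For any policy $\pi$, the mixed policy has average age at most $(1+4\eps)J(\pi)+\eps Z$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:mix}.
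\end{IEEEproof}

\section{Bounded-Feedback Policy}
\label{sec:feedback}
We first solve a finite-horizon problem on which both policies rest. A \emph{frame problem} consists of a graph on a vertex set $V$ and a length $L$. Each vertex $v$ has a probability $\gamma_v$, a weight $\omega_v\ge0$, and a cost table
\[
c_v:\{0,1\}^L\times\{0,1\}^L\to[0,\omega_v].
\]
It also has bits $\xi_v(0),\dots,\xi_v(L-1)$ of mean $\gamma_v$, and all bits are independent. A \emph{rule} $x$ activates an independent set in each slot $t<L$, as a deterministic function of all bits from earlier slots. Its cost is $c(x)=\sum_v\EX{c_v(U_v,\xi_v)}$, where $U_v$ is the activation sequence of $v$. Let $\OPT$ be the least cost of a rule.

An \emph{elimination forest} of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Its depth is the number of vertices on a longest root-to-leaf path. The next lemma combines known decompositions~\cite{EJS,Chan,DHK,DS}.
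\begin{framed}
\begin{lemma}\label{lem:forest}
For every sparse class and $\eta>0$ there is an $h$ with the following property. Given a graph in the class and weights $\omega$, one can find in polynomial time a vertex set of weight at most $\eta\,\omega(V)$, and an elimination forest of depth at most $h$ for the remaining graph.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:forest}.
\end{IEEEproof}

A shallow forest can still be arbitrarily wide, and a rule may read the bits of all its vertices. The following theorem shows that a few bits are enough.
\begin{framed}
\begin{theorem}\label{thm:frame}
For every sparse class, length $L$ and $\eta>0$ there is a $k$ with the following property. For any frame problem of length $L$ on a graph in the class, one can compute a rule of cost at most $\OPT+\eta\,\omega(V)$ in which the actions of each vertex depend on the bits of at most $k$ vertices. The time is $k|\mathcal I|^{O(1)}$, with an exponent independent of $L$, $\eta$ and the ply.
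\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:frame}.
\end{IEEEproof}

For intuition, take a star with $m$ leaves of weight $1/m$. The center has a bounded number of possible plans. For each plan, the noise in the total cost of the leaves is of order $1/\sqrt m$. Choosing the plan after seeing that noise therefore gains only $O(1/\sqrt m)$. So the center can ignore the leaves, while each leaf still reacts to the center and to its own failures.

To apply this to age, cut time into frames of $L$ slots. In slot $t$ of a frame, let $\hat A_e(t)$ be the time since the last delivery of $e$ in this frame, capped at $H_e$. Put $\hat A_e(t)=H_e$ if there has been none. The \emph{frame cost} of link $e$ is
\begin{equation}\label{eq:framecost}
c_e=\frac{w_e}{L}\sum_{t=0}^{L-1}\hat A_e(t),\qquad \omega_e=w_eH_e .
\end{equation}
We always have $\hat A_e\ge\min\{A_e,H_e\}$, with equality after the first $H_e$ slots of the frame. If $L\ge H_e/\eps^3$, then~\eqref{eq:cap} gives
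\begin{equation}\label{eq:sandwich}
\frac{w_e}{L}\sum_t\min\{A_e(t),H_e\}\le c_e\le \frac{w_e}{L}\sum_t A_e(t)+2\eps z_e,
\end{equation}
where the sums run over the frame.

A rule reads the bits of inactive links too. We let link $e$ \emph{report} $\xi_e(t)=S_e(t)$ if it was active, and a private coin of mean $\gamma_e$ otherwise. Activation depends only on the past, so the reports are independent with the right means. Also $U_e\xi_e=U_eS_e$. Hence every rule can be executed, at its stated cost.

Let $G$ belong to a sparse class, and color it with a bounded number $\chi$ of colors. Let $\pi_0$ activate a uniformly random color class, so that $g_e=1/\chi$.
\begin{framed}
\textbf{Bounded-feedback policy $\pi_B$}
\begin{enumerate}
\item Set $L=\lceil 2\chi/(\eps^5\gamma_0)\rceil$. Apply Theorem~\ref{thm:frame} to the costs~\eqref{eq:framecost}, with $\eta=\eps^3$.
\item Repeat the resulting rule in every frame, and mix this policy with $\pi_0$.
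\end{enumerate}
\end{framed}
\begin{framed}
\begin{theorem}\label{thm:piB}
Fix a sparse class and $\gamma_0,\eps>0$. For any conflict graph $G$ in the class, any weights, and independent channels with $\gamma_e\ge\gamma_0$, one can compute a policy $\pi_B$ and a number $B$ such that
\[
\Aave(\pi_B)\le B\le(1+\eps)\Aopt(G).
\]
Each link's decisions depend only on common randomness and the reports of at most $k$ links. The time is $k|\mathcal I|^{O(1)}$. Here $k$ depends only on the class, $\gamma_0$ and $\eps$, and the exponent depends only on the class.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Write $A^\ast=\Aopt(G)$. A link that is always active has average age $1/\gamma_e$, and no policy does better. Hence $Z\le\chi A^\ast$.

Take any policy, and condition on its random seed and on the history before a frame. Within that frame it acts as a rule. Averaging the upper bound in~\eqref{eq:sandwich} over frames gives $\OPT\le A^\ast+2\eps Z$. By~\eqref{eq:cap}, the computed rule $x$ has $c(x)\le A^\ast+4\eps Z$.

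By the lower bound in~\eqref{eq:sandwich}, repeating $x$ gives $J\le c(x)$. Lemma~\ref{lem:mix} then bounds $\Aave(\pi_B)$ by
\[
B=(1+4\eps)c(x)+\eps Z\le(1+O(\chi\eps))A^\ast .
\]
We can evaluate $c(x)$ exactly, since each of its terms depends on a bounded number of bits. Rescaling $\eps$ finishes the proof.
\end{IEEEproof}

The $k$ links are chosen offline and need not be neighbors in $G$. Since subgraphs are allowed, the theorem covers any pairwise interference model in which conflicting links have overlapping disks, provided that the disks have bounded ply.

\section{Gate-Based Policy}
\label{sec:gate}
We now drop the bound on the ply. Each link $e$ has a closed disk $D_e$ of arbitrary radius $r_e>0$, and $G$ is the intersection graph of these disks. Fix $\delta\in(0,1]$. Let $D_e^+$ be the concentric disk of radius $(1+\delta)r_e$, let $G^+$ be the intersection graph of the enlarged disks, and put $A^+=\Aopt(G^+)$.

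Frequently served links have bounded ply, and can be handled by Theorem~\ref{thm:frame}. A rarely served link can afford to wait, so it only needs its region to be clear often enough. We represent such regions by extra vertices, called gates.

\subsection{Fast and Slow Links}
Order the links by nonincreasing radius, and write $e'\preceq e$ if $e'$ equals or precedes $e$. Let
\[
P(e)=\{e'\preceq e: D^+_{e'}\cap D^+_e\neq\emptyset\}.
\]
By an area argument, an independent set of $G^+$ has at most $9$ members in $P(e)$. Compute, within a factor $2$, a solution of the convex program
\begin{equation}\label{eq:g}
\underset{g>0}{\text{Minimize}}~\sum_{e}\frac{w_e}{\gamma_eg_e}
\quad\text{subject to}\quad g(P(e))\le\tfrac14~~\forall e.
\end{equation}
For any policy $\pi$ of finite age on $G^+$, the vector $f^\pi/36$ is feasible. So~\eqref{eq:rate} gives $Z\le144A^+$.

Let $\pi_0$ select each link $e$ independently with probability $2g_e$, and activate it if no other link of $P(e)$ is selected. This is feasible for $G^+$ and activates $e$ with probability at least $g_e$. Thus
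\begin{equation}\label{eq:Z}
A^+\le Z\le144A^+ .
\end{equation}
Applying~\eqref{eq:g} to the last member of a set $X$ shows that
\begin{equation}\label{eq:clique}
g(X)\le\tfrac14\quad\text{if the disks $D_e^+$, $e\in X$, share a point.}
\end{equation}

Let $h_e$ be the power of two in $(\delta r_e/16,\delta r_e/8]$. The \emph{type} of $e$ consists of $h_e$, together with the center coordinates and radius of $D_e$ rounded down to multiples of $h_e$. For a type $\tau$, let $B_\tau$ be the disk with the rounded center, and with the rounded radius plus $3h_e$. Every link $e$ of type $\tau$ satisfies
\begin{equation}\label{eq:type}
D_e\subseteq B_\tau\subseteq D_e^+ .
\end{equation}
The disks that meet $D_e$ and have radius in $[r_e,24r_e/\delta]$ belong to at most $C_\delta$ types, where $C_\delta\ge1$ depends only on $\delta$. Set
\begin{equation}\label{eq:const}
\sigma=\eps^4/16,\qquad \nu=\sigma/C_\delta,\qquad s=\eps^3\nu/8 .
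\end{equation}

For $\phi\in(0,1]$, let $L(\phi)=\lceil2/(\eps^5\gamma_0\phi)\rceil$. Let $R(\phi)$ be the least multiple $R$ of $L=L(\phi)$ for which $sR>1/\gamma_0$ and
\begin{equation}\label{eq:R}
\frac{RL+2R/\gamma_0+1/\gamma_0^2}{(sR-1/\gamma_0)^2}\le\eps^3 .
\end{equation}
Define a decreasing sequence by $\phi_0=1$ and $\phi_{j+1}=\eps/R(\phi_j)$. For some $j<\lceil\eps^{-3}\rceil$, the links with $g_e\in[\phi_{j+1},\phi_j)$ have total $z_e$ at most $\eps^3Z$. Fix this $j$, and put $L=L(\phi_j)$ and $R=R(\phi_j)$.

Call $e$ \emph{fast} if $g_e\ge\phi_j$, and \emph{slow} if $g_e<\phi_{j+1}$. The remaining links will be served only by $\pi_0$. Fast links satisfy~\eqref{eq:sandwich}, and slow links satisfy
\begin{equation}\label{eq:slow}
w_eR\le\eps z_e .
\end{equation}

\subsection{Gates}
A slow link is \emph{crowded} if the slow links of its type have total $g$ at least $\nu$. Otherwise it is \emph{scattered}. Each slow link $e$ gets a \emph{gate} $a(e)$, which is a region containing $D_e$. The crowded links of type $\tau$ share the gate $B_\tau$. The gates of scattered links are given by the next lemma.
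\begin{framed}
\begin{lemma}\label{lem:gate}
In polynomial time one can assign to each scattered link $e$ an axis-parallel square $a(e)\supseteq D_e$ such that:
\begin{enumerate}
\item the distinct squares have ply at most $1+1/\sigma$;
\item the scattered links $e'\preceq e$ with $D_{e'}\cap D_e\ne\emptyset$ and $a(e)\not\subseteq D^+_{e'}$ have total $g$ at most $2\sigma$.
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:gate}.
\end{IEEEproof}

The \emph{skeleton} is the graph whose vertices are the fast links and the gates. Two vertices are adjacent if their regions intersect, except that two squares are never adjacent. By~\eqref{eq:clique}, \eqref{eq:type} and Lemma~\ref{lem:gate}, these regions have ply at most $1/\phi_j+1/\nu+1/\sigma+1$. So the skeleton lies in a sparse class determined by $\eps$, $\delta$ and $\gamma_0$.

Consider rules of length $L$ on the skeleton, where the bits of a gate are constant. An activated gate is called \emph{open}. For a distribution $x$ over rules, let $c(x)$ be the expected total frame cost~\eqref{eq:framecost} of the fast links. Let $u_a(x)$ be the expected fraction of slots in which gate $a$ is open.

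For a slow link $e$, let $N(e)$ be the set of slow links $e'\preceq e$ with $D_{e'}\cap D_e\neq\emptyset$ such that $a(e')=a(e)$ or both gates are squares. Note that $e\in N(e)\subseteq P(e)$. Put $s_a=\eps^3/8$ if $a$ is a square, and $s_a=s$ otherwise. Our policy comes from the program
\begin{equation}\label{eq:prog}
\begin{aligned}
&\underset{x,\,f}{\text{Minimize}}&& \Phi(x,f)=c(x)+\sum_{e\text{ slow}}\frac{w_e}{2\gamma_ef_e},\\
&\text{subject to}&& f(N(e))\le u_{a(e)}(x)+s_{a(e)},\\
&&& 0<f_e\le g_e/\eps,\quad\text{for all slow } e.
\end{aligned}
\end{equation}
\begin{framed}
\textbf{Gate-based policy $\pi_G$}
Compute the approximate solution $(x,f)$ of~\eqref{eq:prog} described in Part~B below. Put $f'=(1-\eps^3)f$, and group frames into \emph{rounds} of $R$ slots.
\begin{enumerate}
\item In each frame, independently, do one of the following. With probability $1-\eps^3$, run a rule drawn from $x$. With probability $\eps^3/2$, open all squares. With probability $\eps^3/2$, draw one set from $\pi_0$ and open the gates of its crowded links. In the last two cases no other skeleton vertex is active.
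\item Wake each slow link $e$ once every $n_e=\lceil 1/(\gamma_ef'_eR)\rceil$ rounds, with an independent uniform phase. It is \emph{pending} from the start of that round until it delivers or the round ends.
\item In each slot, scan the pending links with open gates in the order $\preceq$. Activate each one that has no conflict with a slow link already activated.
\item Mix this policy with $\pi_0$.
\end{enumerate}
\end{framed}
Step~1 always gives an independent set of the skeleton; in its third case this follows from~\eqref{eq:type}. Since $D_e\subseteq a(e)$, an active slow link has no conflict with an active fast link. So $\pi_G$ is feasible for $G$.
\begin{framed}
\begin{theorem}\label{thm:piG}
Fix $\gamma_0,\eps>0$ and $\delta\in(0,1]$. For any disks, any weights, and independent channels with $\gamma_e\ge\gamma_0$, one can compute a policy $\pi_G$ for $G$ with
\[
\Aave(\pi_G)\le(1+\eps)\Aopt(G^+).
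\]
The time is $C|\mathcal I|^{O(1)}$, where $C$ depends only on $\gamma_0$, $\eps$ and $\delta$, and the exponent is absolute.
\end{theorem}
\end{framed}
\begin{IEEEproof}
We establish three statements in Appendix~\ref{pf:piG}.

\textbf{Part A}: Program~\eqref{eq:prog} has a feasible point with $\Phi\le A^++3\eps Z$.

\textbf{Part B}: Within the stated time we can compute $(x,f)$ with $\Phi(x,f)\le A^++6\eps Z$ and
\begin{equation}\label{eq:approxfeas}
f(N(e))\le u_{a(e)}(x)+2s_{a(e)}\quad\text{for all slow } e.
\end{equation}

\textbf{Part C}: For such $(x,f)$, Steps 1--3 define a policy with $J\le\Phi(x,f)/(1-\eps^3)+8\eps Z$.

Together with Lemma~\ref{lem:mix} and~\eqref{eq:Z}, these give $\Aave(\pi_G)\le(1+O(\eps))A^+$, with an absolute implied constant. Now rescale $\eps$.
\end{IEEEproof}

If enlarging the disks creates no new conflict, then $G^+=G$ and the guarantee is against the true optimum. The unreliable broadcast network, in which all disks coincide, is one example. In general we claim no bound on $\Aopt(G^+)/\Aopt(G)$.

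\section{Hardness Results}
\label{sec:hard}
A short reduction from coloring shows two limits of Theorem~\ref{thm:piB}. The time cannot be made polynomial in $1/\eps$, and bounded degree cannot replace the assumption on the class.
\begin{framed}
\begin{theorem}\label{thm:hard}
Assume P${}\ne{}$NP, and let $w_e=\gamma_e=1$ for all $e$. On planar conflict graphs, $\Aopt$ cannot be approximated within $1+\eps$ in time polynomial in $n$ and $1/\eps$. Moreover, for some constants $\Delta$ and $\eps_0>0$, it cannot be approximated within $1+\eps_0$ in polynomial time on conflict graphs of degree at most $\Delta$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Given a graph $F$ on $m$ vertices, form $G$ by completing each vertex to a triangle with two new vertices. This preserves planarity and bounded degree. If $F$ is $3$-colorable, so is $G$, and cycling through the colors gives average age $6m$.

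Suppose instead that at least $q$ vertices must be deleted to make $F$ $3$-colorable. At any time $t\ge3$, the links of age $i$ are independent for each $i\le3$. So at least $q$ vertices of $F$ have age at least $4$. Every triangle has total age at least $6$, and the triangles of these vertices have total age at least $7$. Hence $\Aopt(G)\ge6m+q$.

The first claim follows from the NP-hardness of planar $3$-coloring~\cite{GJS}. For some $\beta>0$, it is NP-hard to distinguish $3$-colorable graphs of bounded degree from those in which every $3$-coloring leaves at least a $\beta$ fraction of the edges monochromatic~\cite{Petrank,FHKS}. After isolated vertices are removed, the latter have $q=\Omega(m)$. This gives the second claim.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We studied average age minimization with unknown channel state, independent errors, and success probabilities bounded away from zero. On minor-free conflict graphs and disk graphs of bounded ply, a $(1+\eps)$-optimal policy can be computed in polynomial time, and each link needs feedback from only a constant number of links. On arbitrary disk graphs, the same factor is achievable against a benchmark with any fixed guard margin. We do not know whether the margin or the dependence on $\gamma_0$ can be removed, or how small the constants can be made.

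\appendix

\subsection{Proof of Lemma~\ref{lem:mix}}
\label{pf:mix}
Fix a link $e$. Let $\tau_j$ be the slot in which $\pi$ makes its step $j\ge0$, and put $\tau_{-1}=-1$. The gaps $d_j=\tau_j-\tau_{j-1}$ are i.i.d.\ geometric. They are independent of the trajectory of $\pi$ indexed by its own steps. For all $i,j$, both $\EX{d_j}$ and $\EX{d_id_j}$ are at most
\[
\EX{d_0^2}=\frac{1+\eps}{(1-\eps)^2}\le1+4\eps .
\]

Let $b_j$ be the age that $\pi$ sees at step $j$. Let $A^0_e(t)$ be the age if only the deliveries of $\pi_0$ count. For $\tau_{j-1}<t\le\tau_j$ we have both
\begin{align*}
A_e(t)&\le d_{j-b_j+1}+\dots+d_j,\\
A_e(t)&\le H_e+\big(A^0_e(t)-H_e\big)^+ .
\end{align*}
Use the first bound if $b_j\le H_e$, and the second otherwise. Step $j$ accounts for $d_j$ slots, and the steps $j<T$ cover all slots $t<T$. Therefore
\begin{multline*}
\sum_{t<T}\EX{A_e(t)}\le(1+4\eps)\sum_{j<T}\EX{\min\{b_j,H_e\}}\\
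+\sum_{t<T}\EX{(A^0_e(t)-H_e)^+}.
\end{multline*}
With $\rho=\eps\gamma_eg_e$, we have $\pr{A^0_e(t)>i}\le(1-\rho)^i$. So each term of the last sum is at most
\[
\frac{\exp(-\rho H_e)}{\rho}\le\frac{\exp(-1/\eps)}{\eps\gamma_eg_e}\le\frac{\eps}{\gamma_eg_e}.
\]
Divide by $T$, take the upper limit, and sum over $e$ with weights $w_e$.

\subsection{Proof of Lemma~\ref{lem:forest}}
\label{pf:forest}
We first delete weight at most $\eta\,\omega(V)/2$ to reach bounded treewidth.

For a class that excludes a fixed minor, we use the following theorem~\cite{DHK}. For every $b\ge2$, the vertices can be partitioned in polynomial time into $b$ sets, such that deleting any one set leaves treewidth $O(b)$. We take $b\ge2/\eta$ and delete the lightest set.

For regions of ply $p$, we use shifted grids~\cite{EJS,Chan}. Take an odd $b\ge4/\eta$, and scale so that all regions have width below $1/b$. A region has \emph{level} $i\ge0$ if its width lies in $[2^{-i-1}/b,\,2^{-i}/b)$. For $0\le j<b$, consider the nested grids whose level-$i$ lines lie at $j/b+2^{-i}\mathbb Z$ in both coordinates. As $b$ is odd, the level-$i$ lines of the $b$ shifts are distinct and $2^{-i}/b$ apart. So a region meets a line of its own level for at most two shifts. Choose the shift for which these regions are lightest, and delete them.

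Each remaining region lies in one cell of its own level. To a cell of level $i$, assign the bag of remaining regions of level at most $i$ that meet it. The cells whose bags contain a given region form a subtree of the forest of cells. Two intersecting regions share the bag of the cell of the one with the larger level. Each member of a bag has width at least $1/(2b)$ times the side of the cell, so an area argument bounds the bag size by $O(pb^2)$. Thus the treewidth is bounded.

In either case, compute a tree decomposition of bounded width~\cite{Bodlaender} and turn its bags into cliques. This gives a chordal supergraph whose clique number is at most a constant $q$. Following~\cite{DS}, we show by induction on $q$ that, for any $b\ge2$, deleting a $q/b$ fraction of the weight or less leaves an elimination forest of depth at most $b^q$. The case $q=1$ is trivial.

For $q\ge2$, take breadth-first layers in each connected component. Let $K$ be a component of layer $i\ge1$. Its neighbors in layer $i-1$ form a clique. Otherwise, shortest paths between two nonadjacent ones, through $K$ and through the earlier layers, would form a chordless cycle. Adjacent vertices of $K$ have nested neighborhoods in layer $i-1$, since otherwise there is a chordless $4$-cycle. Hence every clique of $K$ has a common neighbor in layer $i-1$, and every layer has clique number at most $q-1$.

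Delete the lightest residue class of layers modulo $b$. Apply the induction to each component $K$ of each remaining layer. The surviving neighbors of $K$ in the previous layer form a clique, so they lie on one root path. Hang the forest of $K$ below the deepest of them, if there is one. The depth is at most $(b-1)b^{q-1}$, and the deleted fraction is at most $1/b+(q-1)/b$. Taking $b\ge2q/\eta$ proves the lemma. The parameters $\eta$ and $p$ affect only the constant factor in the running time.

\subsection{Proof of Theorem~\ref{thm:frame}}
\label{pf:frame}
Apply Lemma~\ref{lem:forest} with $\eta/2$, and keep the deleted vertices inactive. They cost at most their weight. The optimum on the remaining vertices is at most $\OPT$, because the bits of deleted vertices are only independent randomness for them. It remains to treat shallow forests, for which we need a more general statement.

An \emph{environment} is a set $Y$ of extra vertices with independent bits and no actions or costs. It comes with tables that declare, from the bits of $Y$ before slot $t$, which vertices are forbidden in slot $t$. A rule may read the past bits of $Y$, and must not activate a forbidden vertex. Activating nothing is always allowed.

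\emph{Claim.} For all $h,y,L,\eta$ there is a $k$ such that the following holds. Consider a frame problem on a set $X$, with an elimination forest of depth at most $h$ and an environment with $|Y|\le y$. In time $k|\mathcal I|^{O(1)}$ one can compute a rule of cost at most $\OPT+\eta\,\omega(X)$ in which each vertex reads the bits of at most $k$ vertices.

We use induction on $h$, the case $h=0$ being empty. Different trees have no edges between them, and the bits of one are only independent randomness for another. So the optimum is additive over trees, and we may assume that $X$ is one tree. Let $W=\omega(X)$. We may assume $W>0$.

\emph{Step 1: A small core.} Put $\alpha_0=1$ and, recursively,
\begin{gather*}
m_j=\lceil h/\alpha_j\rceil,\qquad \ell_j=m_jL\,2^{L(m_j+y)},\\
\alpha_{j+1}=\min\{\alpha_j/2,\;\eta^2/(9L\ell_j)\}.
\end{gather*}
Let $T_v$ be the subtree rooted at $v$, and let
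\[
C_j=\{v:\omega(T_v)\ge\alpha_jW\}.
\]
This set contains the root and is closed under taking ancestors. It has at most $1/\alpha_j$ vertices at each depth, so $|C_j|\le m_j$.

Removing $C_j$ leaves subtrees of depth at most $h-1$, with no edges between them. Call one \emph{medium} if its weight is at least $\alpha_{j+1}W$, and \emph{small} otherwise. A vertex lies in a medium subtree at index $j$ only if some $v$ on its root path has $\omega(T_v)\in[\alpha_{j+1}W,\alpha_jW)$. This happens for at most $h$ indices. So for some $j<\lceil3h/\eta\rceil$, the medium subtrees weigh at most $\eta W/3$ in total.

Fix this $j$. Write $C=C_j$ and $Y'=Y\cup C$. Let $X_1,X_2,\dots$ be the small subtrees, with weights $W_i$. Then
\begin{equation}\label{eq:squares}
\sum_iW_i^2\le\alpha_{j+1}W^2 .
\end{equation}

A \emph{plan} $\theta$ is a feasible rule for $C$ that reads only the bits of $Y'$. There are at most $2^{\ell_j}$ plans. Let $c_C(\theta)$ be the expected cost of $C$ under $\theta$. A plan gives $X_i$ an environment on $Y'$: a vertex is forbidden if the original environment forbids it, or if $\theta$ activates one of its neighbors. Let $V_i(\theta)$ be the optimum of $X_i$ in this environment.

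\emph{Step 2: The core can ignore the small subtrees.} We show that
\begin{equation}\label{eq:decouple}
\min_\theta\Big[c_C(\theta)+\sum_iV_i(\theta)\Big]\le\OPT+\frac{\eta W}{3}.
\end{equation}
Run an optimal rule. Let $\zeta$ denote the bits of $X\setminus C$ in all $L$ slots. Once $\zeta$ is fixed, the actions of $C$ form a plan $\Theta=\Theta(\zeta)$. It is independent of the bits of $Y'$, so the expected cost of $C$ is $\EX{c_C(\Theta)}$. However, $\Theta$ can depend on future bits of $X_i$, and we must bound the effect of this.

A \emph{history} of $X_i$ at time $t$ consists of the bits of $Y'\cup X_i$ and the actions of $X_i$ before slot $t$. For a fixed plan $\theta$, define the value of a history by backward induction. It is the least expected total cost of $X_i$ given that history, when the actions from slot $t$ on must be feasible under $\theta$. Earlier actions need not be feasible under $\theta$. All values lie in $[0,W_i]$.

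Along the run of the optimal rule, define three quantities for each fixed $\theta$:
\begin{itemize}
\item $V^\theta_{i,t}$, the value of the actual history at time $t$;
\item $\bar V^\theta_{i,t}$, the average of $V^\theta_{i,t+1}$ over the slot-$t$ bits of $X_i$;
\item $Q^\theta_{i,t}$, the average of $\bar V^\theta_{i,t}$ over the slot-$t$ bits of $Y'$.
\end{itemize}
Both averages hold fixed the history at time $t$ and the actual action in slot $t$. Now $V^\theta_{i,0}=V_i(\theta)$, and $V^\theta_{i,L}$ is the realized cost of $X_i$, whatever $\theta$ is. Their difference telescopes:
\begin{multline}\label{eq:telescope}
V^\theta_{i,L}-V_i(\theta)=\sum_{t<L}\Big[\big(Q^\theta_{i,t}-V^\theta_{i,t}\big)
+\big(\bar V^\theta_{i,t}-Q^\theta_{i,t}\big)\\+\big(V^\theta_{i,t+1}-\bar V^\theta_{i,t}\big)\Big].
\end{multline}
We substitute $\theta=\Theta$ and treat the three terms in turn.

The plan $\Theta$ reproduces the actual actions of $C$. So the actual action of $X_i$ is feasible under $\Theta$, and the first term is nonnegative by Bellman's equation.

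Next, condition on $\zeta$ and on the bits of $Y'$ before slot $t$. This fixes $\Theta$, the history and the action, while the slot-$t$ bits of $Y'$ keep their law. So the second term has mean zero.

For the third term, define for each fixed $\theta$
\[
M^\theta=\sum_{t<L}\sum_i\big(V^\theta_{i,t+1}-\bar V^\theta_{i,t}\big).
\]
Condition on all bits outside the small subtrees. Reveal the slot-$t$ bits of $X_i$ in lexicographic order of $(t,i)$. The summands are then martingale differences, and the one indexed by $(t,i)$ has conditional range at most $W_i$. Hoeffding's lemma gives, for every $\lambda>0$,
\[
\EX{\exp(-\lambda M^\theta)}\le\exp\Big(\frac{\lambda^2L}{8}\sum_iW_i^2\Big).
\]
Sum this over the plans, and use Jensen's inequality and~\eqref{eq:squares}:
\[
\EX{-M^\Theta}\le\EX{\max_\theta(-M^\theta)}
\le\frac{\ell_j}{\lambda}+\frac{\lambda L\alpha_{j+1}W^2}{8}.
\]
The best $\lambda$ gives $W\sqrt{L\ell_j\alpha_{j+1}/2}\le\eta W/3$.

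Sum~\eqref{eq:telescope} over $i$ and take expectations. Since the medium subtrees have nonnegative cost,
\[
\OPT\ge\mathbb E\Big[c_C(\Theta)+\sum_iV_i(\Theta)\Big]-\frac{\eta W}{3},
\]
which proves~\eqref{eq:decouple}.

\emph{Step 3: The algorithm.} Keep the medium subtrees inactive. For every plan $\theta$, solve each $X_i$ by induction, with accuracy $\eta/3$ and an environment of size at most $y+m_j$. Return the combination of least expected cost. By~\eqref{eq:decouple}, its cost is at most $\OPT+\eta W$.

A vertex of $C$ reads only $Y'$, and the other vertices read boundedly many vertices by induction. So the expected cost of each vertex is a sum over boundedly many bit patterns, and can be evaluated exactly. The recursion has depth at most $h$ and tries boundedly many plans at each level. Each vertex therefore takes part in boundedly many calls. This proves the claim. The theorem follows from the claim with $Y=\emptyset$ and accuracy $\eta/2$.

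\subsection{Proof of Lemma~\ref{lem:gate}}
\label{pf:gate}
We use the standard one-third shift. For each $\beta\in\{0,1\}$, the intervals $2^k\big([i,i+1)+(-1)^k\beta/3\big)$, with $i,k\in\mathbb Z$, form a nested system. At scale $2^k$, the endpoints of the two systems are at least $2^k/3$ apart. Taking products gives four nested systems of squares. Every disk $D_e$ lies in a square $Q_e$ of one of them, with side in $(6r_e,12r_e]$.

For a square $Q$ of side $\ell$, let $M(Q)$ be the set of scattered links whose disks meet $Q$ and have radius in $[2\ell/\delta,4\ell/\delta)$. The enlarged disk of each such link contains $Q$. Define
\[
\mathrm{load}(Q)=\sum_{Q'\supseteq Q}g(M(Q')),
\]
where $Q'$ runs over the system of $Q$. The sets $M(Q')$ in this sum are disjoint, and all their enlarged disks contain $Q$. So $\mathrm{load}(Q)\le1/4$ by~\eqref{eq:clique}. The load is zero for large squares, and does not decrease from a square to its children.

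Mark $Q$ if $\lfloor\mathrm{load}(Q)/\sigma\rfloor$ exceeds the same quantity for its parent. A point lies in at most $1/(4\sigma)$ marked squares of each system. Let $a(e)$ be the smallest marked square that contains $Q_e$ in its system. If there is none, let $a(e)$ be one fixed square that contains all the disks. This proves the first property. At most $n$ squares containing $Q_e$ in its system have $M(Q)\neq\emptyset$, and their scales are read off from the radii. So the construction takes polynomial time.

Now consider the scattered links $e'\preceq e$ whose disks meet $D_e$. Those with $r_{e'}\le24r_e/\delta$ belong to at most $C_\delta$ types, so their total $g$ is at most $C_\delta\nu=\sigma$. Each of the others lies in $M(Q')$ for some $Q'\supseteq Q_e$.

If no marked square of its system contains $Q_e$, these others have total $g$ at most $\mathrm{load}(Q_e)<\sigma$. Otherwise, those with $Q'\supseteq a(e)$ satisfy $a(e)\subseteq D^+_{e'}$. The rest have total $g$ at most $\mathrm{load}(Q_e)-\mathrm{load}(a(e))$. This is below $\sigma$, because no square $Q'$ with $Q_e\subseteq Q'\subsetneq a(e)$ is marked. The second property follows.

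\subsection{Proof of Theorem~\ref{thm:piG}}
\label{pf:piG}
\emph{Proof of Part~A}: Take a policy $\pi$ for $G^+$ with $\Aave(\pi)\le A^++\eps Z/2$. Map each of its activation sets $m$ to the skeleton as follows. Activate the fast links of $m$, and open the gates of the crowded links of $m$. Then open every square that meets none of these regions. By~\eqref{eq:type}, the result is independent in the skeleton.

Fix a frame. Condition on the random seed of $\pi$, on the earlier history, and on the channel states of all links that are not fast. The mapped actions then form a rule, and the channel states of the fast links in the frame keep their law. Averaging over the frames in the first $T$ slots gives a distribution over the finite set of rules. Let $T\to\infty$ along multiples of $L$ such that this distribution tends to some $x$, and the activation frequencies tend to some $f^\pi$.

Put $f_e=\min\{f_e^\pi,g_e/\eps\}$ for slow $e$. By~\eqref{eq:sandwich} and~\eqref{eq:rate},
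\begin{align*}
c(x)&\le\sum_{e\text{ fast}}w_e\Aave_e(\pi)+2\eps Z,\\
\sum_{e\text{ slow}}\frac{w_e}{2\gamma_ef_e}&\le\sum_{e\text{ slow}}w_e\Aave_e(\pi)+\frac{\eps Z}{2}.
\end{align*}
So $\Phi(x,f)\le A^++3\eps Z$.

To check the constraints, let
\[
N'(e)=\{e'\in N(e):a(e)\subseteq D^+_{e'}\}.
\]
This is a clique of $G^+$, so at most one of its links is active at a time. Whenever one of them, say $e'$, is active, the gate $a(e)$ is open. For crowded $e$ this holds by construction. For scattered $e$, the link $e'$ is scattered too. Every active fast disk and every open disk gate then lies in the enlarged disk of another active link, and so misses $D^+_{e'}\supseteq a(e)$. Hence $f(N'(e))\le u_{a(e)}(x)$.

If $e$ is crowded, then $N'(e)=N(e)$ by~\eqref{eq:type}. If $e$ is scattered, Lemma~\ref{lem:gate} gives $f(N(e)\setminus N'(e))\le2\sigma/\eps=s_{a(e)}$. So $(x,f)$ is feasible.

\emph{Proof of Part~B}: Put $K=2Z/s$. For slow $e$, let
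\[
v_e(x,f)=f(N(e))-u_{a(e)}(x)-s_{a(e)},
\]
and add a coordinate $v_0=0$. On the domain $0<f\le g/\eps$ we have $|v_e|\le1/\eps$, by~\eqref{eq:g}.

Given a distribution $\mu$ on these coordinates, we can minimize $\Phi+K\sum_e\mu_ev_e$ over this domain to within $2\eps Z$. The part that depends on $f$ separates into one-variable convex problems, which we solve to total error $\eps Z$. The part that depends on $x$ is, up to a constant, a frame problem on the skeleton. In it, gate $a$ has weight $\omega_a=K\sum_{e:a(e)=a}\mu_e$, and pays $\omega_a$ times the fraction of slots in which it is closed. The total weight is at most $(2/\eps^2+2/s)Z$. So Theorem~\ref{thm:frame}, with a constant $\eta$, solves it to within $\eps Z$. By Part~A, the resulting pair satisfies
\begin{equation}\label{eq:oracle}
\Phi+K\sum_e\mu_ev_e\le A^++5\eps Z .
\end{equation}

We use the exponential weights algorithm~\cite[Thm.~2.2]{CBL}. For any vectors $v^1,\dots,v^I$ in $[-b,b]^m$, it chooses each distribution $\mu^i$ from the earlier vectors, and guarantees
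\[
\max_e\frac1I\sum_{i=1}^Iv^i_e\le\frac1I\sum_{i=1}^I\mu^i\cdot v^i+b\sqrt{\frac{2\ln m}{I}} .
\]
Let $(x^i,f^i)$ satisfy~\eqref{eq:oracle} for $\mu^i$, and let $v^i=v(x^i,f^i)$. Here $b=1/\eps$ and $m\le n+1$. So $I=O(\eps^{-4}s^{-2}\log(n+1))$ iterations make the last term at most $\eps s/4$. Rounding the $\mu^i$ to polynomial precision adds at most another $\eps s/4$.

Let $(x,f)$ be the average of the pairs. Since $\Phi$ is convex and $v$ is affine,
\[
\Phi(x,f)+K\max_ev_e(x,f)\le A^++6\eps Z\le2Z .
\]
Both terms on the left are nonnegative, because $v_0=0$. This gives the bound on $\Phi$. It also gives $v_e\le s\le s_{a(e)}$, which is~\eqref{eq:approxfeas}.

\emph{Proof of Part~C}: Let $u'_a$ be the expected fraction of a frame in which Step~1 opens gate $a$. The second case of Step~1 opens each square with probability $\eps^3/2$. The third opens each disk gate with probability at least $\eps^3\nu/2$, because $\pi_0$ activates at most one link of a type. So $u'_a\ge(1-\eps^3)u_a(x)+4s_a$, and~\eqref{eq:approxfeas} gives
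\begin{equation}\label{eq:slack}
f'(N(e))\le u'_{a(e)}-s\le1 .
\end{equation}

Fix a slow link $e$, condition on its phase, and consider a round in which it wakes. Let $O$ be the number of slots of the round in which $a(e)$ is open. It is a sum over $R/L$ independent frames. Its mean is $Ru'_{a(e)}$ and its variance is at most $RL$.

For $e'\in N(e)$, let $Y_{e'}=0$ if $e'$ does not wake in this round. Otherwise let $Y_{e'}$ be the number of transmissions that it needs for a delivery, drawn in advance as a geometric variable of mean $1/\gamma_{e'}$. These variables are independent of one another and of $O$. A link $e'\neq e$ wakes with probability $1/n_{e'}\le\gamma_{e'}f'_{e'}R$, so
\[
\EX{Y_{e'}}\le f'_{e'}R,\qquad \EX{Y_{e'}^2}\le 2f'_{e'}R/\gamma_0 .
\]
Also, $Y_e$ has mean at most $1/\gamma_0$ and variance at most $1/\gamma_0^2$. Let $Y=\sum_{e'\in N(e)}Y_{e'}$. By~\eqref{eq:slack}, the difference $O-Y$ has mean at least $sR-1/\gamma_0$ and variance at most $RL+2R/\gamma_0+1/\gamma_0^2$.

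Suppose that $e$ is pending and its gate is open, but it is not activated. Then an earlier slow link $e'$ that conflicts with $e$ is active. Their gates intersect and are both open, so they are equal or both squares. Thus $e'\in N(e)$. Consequently, if $e$ does not deliver in the round, each of the $O$ slots contains a transmission from $N(e)$, and $Y\ge O$. By Chebyshev's inequality and~\eqref{eq:R}, this has probability at most $\eps^3$.

Now take any slot after the first $n_e$ rounds. The last earlier round in which $e$ woke lies $i$ rounds back, where $i$ is uniform on $\{1,\dots,n_e\}$. If $e$ delivered in that round, its age is at most $(i+1)R$. Therefore
\begin{align*}
\EX{\min\{A_e(t),H_e\}}&\le\frac{(n_e+3)R}{2}+\eps^3H_e\\
&\le\frac{1}{2\gamma_ef'_e}+2R+\eps^3H_e .
\end{align*}
By~\eqref{eq:cap} and~\eqref{eq:slow}, the slow links contribute at most $\sum_{e\text{ slow}} w_e/(2\gamma_ef'_e)+4\eps Z$ to $J$.

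By~\eqref{eq:sandwich}, the fast links contribute at most $c(x)+\eps^3\sum_ew_eH_e\le c(x)+2\eps Z$. The remaining links contribute at most $(2/\eps^2)\eps^3Z=2\eps Z$. Adding the three bounds proves Part~C.

\begin{thebibliography}{99}

\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown~III, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.

\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.

\bibitem{Maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, 2021.

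\bibitem{KSY} C.~Kenyon, N.~Schabanel, and N.~Young, ``Polynomial-time approximation scheme for data broadcast,'' in \emph{Proc. ACM STOC}, 2000.

\bibitem{TKM} R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing information freshness in wireless networks under general interference constraints,'' arXiv:1803.06467, 2018.

\bibitem{TKKM} R.~Talak, I.~Kadota, S.~Karaman, and E.~Modiano, ``Scheduling policies for age minimization in wireless networks with unknown channel state,'' arXiv:1805.06752, 2018.

\bibitem{RNT} A.~R. Rajagopalan, J.~Ni, and V.~Tripathi, ``Optimizing information freshness for wireless local area networks with multiple APs,'' arXiv:2604.23796, 2026.

\bibitem{Baker} B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, 1994.

\bibitem{EJS} T.~Erlebach, K.~Jansen, and E.~Seidel, ``Polynomial-time approximation schemes for geometric intersection graphs,'' \emph{SIAM J. Comput.}, vol.~34, 2005.

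\bibitem{Chan} T.~M. Chan, ``Polynomial-time approximation schemes for packing and piercing fat objects,'' \emph{J. Algorithms}, vol.~46, 2003.

\bibitem{DHK} E.~D. Demaine, M.~Hajiaghayi, and K.~Kawarabayashi, ``Algorithmic graph minor theory: Decomposition, approximation, and coloring,'' in \emph{Proc. IEEE FOCS}, 2005.

\bibitem{DS} Z.~Dvo\v{r}\'ak and J.-S. Sereni, ``On fractional fragility rates of graph classes,'' \emph{Electron. J. Combin.}, vol.~27, 2020.

\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun, ``Information relaxations and duality in stochastic dynamic programs,'' \emph{Oper. Res.}, vol.~58, 2010.

\bibitem{ACW} A.~Adamaszek, P.~Chalermsook, and A.~Wiese, ``How to tame rectangles: Solving independent set and coloring of rectangles via shrinking,'' in \emph{Proc. APPROX}, 2015.

\bibitem{PST} S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos, ``Fast approximation algorithms for fractional packing and covering problems,'' \emph{Math. Oper. Res.}, vol.~20, 1995.

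\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.

\bibitem{Petrank} E.~Petrank, ``The hardness of approximation: Gap location,'' \emph{Comput. Complexity}, vol.~4, 1994.

\bibitem{FHKS} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan, ``Approximating the domatic number,'' \emph{SIAM J. Comput.}, vol.~32, 2002.

\bibitem{Bodlaender} H.~L. Bodlaender, ``A linear-time algorithm for finding tree-decompositions of small treewidth,'' \emph{SIAM J. Comput.}, vol.~25, 1996.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
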